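# Trajectory Generation for Nonlinear Stochastic Systems: Optimal Sample Size and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) could be run without touching the physical system if historical data could be turned into trajectories with the distribution induced by a new policy. This is known to be possible for noise-free linear systems and for finite state spaces. For nonlinear systems with continuous states and unknown noise, the amount of data required has not been known.

We determine it up to logarithmic factors. Let the state have dimension $n$, and let $C$ bound the ratio of the new policies to the historical one. Then about $C\,(T+(T/\varepsilon^2)^{n/4})$ transitions suffice to generate $T$ steps of any learning algorithm within total variation distance $\varepsilon$. The transition density needs two derivatives in the next state. Its dependence on the current state and action is arbitrary, so the dynamics need not be learnable. The same bound holds for output feedback under smoothness in an extended state. Unless $\varepsilon$ is exponentially small, no algorithm does better, even for densities that are analytic in both states. For $n\le3$, the exact number of independent transitions needed per generated step is the concentrability coefficient. For $n\ge4$, no constant number gives vanishing error.

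## 1 Introduction

Policy gradient and many other RL algorithms need fresh trajectories after every policy update. On a physical system these are costly, whereas records of past operation are often plentiful (Levine et al., 2020). Cui et al. (2022) proposed converting such records into trajectories that have the distribution induced by the updated policy. An algorithm can then be trained as though it were online, whatever its cost function. They achieved this exactly for linear systems without process or measurement noise, by superposing recorded trajectories through the fundamental lemma of Willems et al. (2005).

Superposition is unavailable for nonlinear systems, and the stochastic fundamental lemma of Pan et al. (2023) needs linearity and disturbance data. Two other families of methods reuse recorded transitions directly.

*Replay methods* keep one queue of transitions per state and apply rejection sampling to the actions (Mandel et al., 2016). They are exact, but they need states to repeat. Without repetition they accept or reject whole trajectories, at a cost exponential in the length. Tang et al. (2022) extend replay to discrete latent states and leave the non-discrete case open.

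*Stitching methods* join transitions whose end points are close. Fonteneau et al. (2010) bound the bias and variance of the estimated return for Lipschitz dynamics, rewards and policies. Giegrich et al. (2023) prove consistency under continuity assumptions. These results give neither a total variation guarantee nor a lower bound.

To our knowledge, the following question has remained open: *How much historical data does it take to generate correctly distributed trajectories when the system is nonlinear and stochastic?*

This paper answers the question. The key step is to report, as the next state, the point where the next recorded transition *starts*. Every reported state-action pair was then really applied to the system, so the dynamics are never interpolated. The small jump between two transitions is absorbed by the noise, and a centered jump has only a second-order effect. Our contributions are the following.

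1) Theorem 1 gives a generator for arbitrary measurable dynamics with unknown smooth noise. Up to a logarithm, it needs $C(T+(T/\varepsilon^2)^{n/4})$ transitions, whatever the action space. Theorem 2 gives the same bound for output feedback. The data may come from a single trajectory.

2) Theorem 3 gives a matching lower bound for all generators. It also shows that fitting a model and simulating it fails on this class at every sample size.

3) Theorem 4 identifies the exact leading constant for independent transitions when $n\le3$.

Several ingredients have precedents. The queues and the rejection step are those of Mandel et al. (2016), and the interpolation weights are those of linear binning (Hall and Wand, 1996). Our two smoothness assumptions parallel the backward and forward state abstractions of Misra et al. (2020). Second-order bias is familiar for matching estimators (Abadie and Imbens, 2006) and positive linear operators (DeVore, 1972). Theorem 3 shows that here it limits every algorithm. Its proof uses a test that knows the system but not the data, as in sample amplification (Axelrod et al., 2020).

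## 2 Preliminaries and problem formulation

### 2.1 Notations

To avoid boundary effects, states lie in the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and $|x|$ is the distance from $x$ to $0$. All other spaces are standard Borel and all maps are measurable. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We fix $L\ge1$. The letter $c$ denotes constants that depend only on $n$ and $L$ and may change from line to line.

We write $\mathrm{TV}$ for total variation distance. The Hellinger distance $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and the affinity $\int\sqrt{PQ}$ satisfy $\mathrm{TV}\le d_H$ and $d_H^2=2-2\int\sqrt{PQ}$.

Two standard facts will be used. Suppose two processes of $k$ steps have, after every common past, next-step laws within Hellinger distance $\eta$. Integrating out the steps from last to first shows that their affinity is at least $(1-\eta^2/2)^k$. Hence

$$\mathrm{TV}\le\eta\sqrt k.\tag{1}$$

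Next, let $I_t$ be adapted indicators whose conditional probabilities sum to $A$. The exponential supermartingale gives, for $s>0$,

$$\mathbb P\Big(\sum_tI_t\ge R,\ A\le a\Big)\le\exp\big((e^s-1)a-sR\big).\tag{2}$$

### 2.2 Problem formulation

We consider the system

$$x(t+1)\sim p(\cdot\mid x(t),u(t)),\qquad x(t)\in\mathbb T^n,\quad u(t)\in\mathcal U,$$

with an unknown transition density $p$ and an arbitrary action space $\mathcal U$.

A *learner* operates the system at times $t=0,\dots,T$. Before time $t$ it examines the past and announces a policy $\pi_t(\cdot\mid x)$. It may also start a new episode, in which case $x(t)$ is drawn from a known density $\nu$. An episode always starts at $t=0$. Thus the conditional density of $x(t)$, denoted by $q_t$, is either $\nu$ or $p(\cdot\mid x(t-1),u(t-1))$. The *run* is $(x(t),u(t))_{t\le T}$. It can be an entire training process, with all its batches and policy updates.

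The historical data are $N$ independent transitions $(x_j,u_j,x_j')$ with

$$x_j\sim\mu,\qquad u_j\sim b(\cdot\mid x_j),\qquad x_j'\sim p(\cdot\mid x_j,u_j).$$

The historical policy $b$ is known and the density $\mu$ is unknown. The data cover the learner in the sense that

$$\mu\ge1/L,\qquad w_t(x,u):=\frac{d\pi_t(\cdot\mid x)}{db(\cdot\mid x)}(u)\le C.\tag{3}$$

A *generator* is a randomized algorithm that reads the data, consults the learner, and outputs a run or a failure symbol. As in Cui et al. (2022), it draws the actions itself. Its *error* is the total variation distance between the laws of its output and of a real run. The law of the output includes the randomness of the data. With error $\varepsilon$, every statement about online training holds for offline training with the same probability, up to $\varepsilon$.

### 2.3 Data from a single trajectory

Dependent data can be reduced to the setting above by thinning and shuffling. The loss does not grow with the length of the record.

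**Lemma 1.** *Let $Z_1,\dots,Z_N$ be a stationary Markov chain with marginal $m$ and kernel $(1+g(z,z'))\,m(dz')$, where $|g|\le\gamma$. After a uniformly random permutation, its law is within $220\gamma$ of $m^{\otimes N}$ in total variation.*

The proof is in Appendix A.1. Now let the data be one trajectory under $b$, from any initial state, with invariant density $\mu$. We call it *mixing* if, for all $k\ge L$, the $k$-step kernel has a density with respect to $\mu$ within $Le^{-k/L}$ of one.

Keep one transition after each gap of $k$ steps and shuffle the kept transitions. The first kept transition is within $Le^{-k/L}$ of stationarity. By Lemma 1, the result is therefore within $221Le^{-k/L}$ of independent data. So Theorems 1 and 2 hold for a single mixing trajectory, with $N$ multiplied by $c\log(2/\varepsilon)$.

## 3 Trajectory Generation for State-Feedback Control

In this section, smoothness is required of the noise but not of the dynamics.

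**Assumption 1.** The functions $\mu$, $\sqrt\nu$ and $\sqrt{p(\cdot\mid x,u)}$, for every $(x,u)$, are $L$-smooth.

For example, $x(t+1)=f(x(t),u(t))+e(t)$ is allowed for any measurable $f$, provided the square root of the unknown noise density is smooth. Switching, deadbands and discontinuous policies are included. If $\mu$ is invariant, it is a mixture of transition densities, and its smoothness is automatic after enlarging $L$.

### 3.1 Randomized binning of historic transitions

We first show that a centered perturbation has a second-order effect on a square root.

**Lemma 2.** *Let $g\ge0$ be $\Lambda$-smooth on $\mathbb T^n$, and let $\Delta\in\mathbb R^n$ be random with $|\Delta|\le r$. Then*

$$\Big|\sqrt{\mathbb E\,g(x+\Delta)^2}-g(x)\Big|\le6\Lambda r^2+\sqrt n\,\Lambda\,|\mathbb E\Delta|.$$

*Proof.* We may assume $\Lambda>0$. From $0\le g(x-\nabla g(x)/\Lambda)\le g(x)-|\nabla g(x)|^2/(2\Lambda)$ we obtain Glaeser's inequality $|\nabla g|^2\le2\Lambda g$.

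Suppose first that $\mathbb E\Delta=0$. The variable $g(x+\Delta)$ is within $\Lambda r^2/2$ of $Y=g(x)+\nabla g(x)^\top\Delta$, and

$$g(x)^2\le\mathbb EY^2\le g(x)^2+2\Lambda g(x)r^2\le(g(x)+\Lambda r^2)^2.$$

By the triangle inequality in $L^2$, the error is at most $3\Lambda r^2/2$.

In general, apply this at $x+\mathbb E\Delta$ with radius $2r$. Since $\nabla g$ vanishes at a maximum of $g$, we have $|\nabla g|\le\sqrt n\Lambda$. This bounds $|g(x+\mathbb E\Delta)-g(x)|$. ∎

Let $1/h\ge5$ be an integer. For each of the $h^{-n}$ vertices $v$ of the grid with spacing $h$, define

$$B_v(x)=\prod_{i=1}^n\Big(1-\frac{|x_i-v_i|}h\Big)_+.$$

Each $B_v$ is even about $v$ and has integral $h^n$. In local coordinates, $\sum_vB_v(x)=1$ and $\sum_vB_v(x)(v-x)=0$.

We place transition $j$ in queue $v$ with probability $B_v(x_j)$, independently over $j$. The starting points in queue $v$ have density $\mu_v=B_v\mu/\int B_v\mu$. If a point with density $q$ is binned in the same way and replaced by a starting point from its queue, the result has density

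$$\mathcal Kq=\sum_v\Big(\int B_vq\Big)\mu_v.$$

**Lemma 3.** *If $q$ is a density and $\sqrt q$ is $L$-smooth, then $d_H(\mathcal Kq,q)\le ch^2$.*

*Proof.* By smoothness and normalization, $\sqrt q$, $\mu$ and their gradients are bounded by $c$. Since $\mu\ge1/L$, the function $g=\sqrt{q/\mu}$ is $c$-smooth.

Fix $x$. Draw $v$ with probability $B_v(x)$, and then draw $x+\Delta$ from $\mu_v$. Then $|\Delta|\le2\sqrt nh$ and

$$\mathcal Kq(x)=\mu(x)\sum_vB_v(x)\int g^2\mu_v=\mu(x)\,\mathbb E\,g(x+\Delta)^2.$$

As $B_v$ is even, the mean of $\mu_v$ differs from $v$ by

$$\frac{\int(z-v)B_v(z)(\mu(z)-\mu(v))\,dz}{\int B_v\mu},$$

which has norm at most $ch^2$. Hence $|\mathbb E\Delta|\le ch^2$. Lemma 2 gives $|\sqrt{\mathcal Kq}-\sqrt q|\le ch^2\sqrt\mu$. Squaring and integrating completes the proof. ∎

### 3.2 Trajectory generation

The generator alternates between this replacement and one recorded transition.

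> **Algorithm 1: Trajectory generation for state-feedback control**
>
> **Data collection:** Bin the transitions as in Section 3.1.
>
> **Data generation:** For $t=0,\dots,T$:
> 1. If an episode starts, draw $z\sim\nu$. Otherwise let $z$ be the end point of the transition accepted at time $t-1$.
> 2. Draw a vertex $v$ with probability $B_v(z)$.
> 3. Remove transitions $(x,u,x')$ from queue $v$, accepting each with probability $w_t(x,u)/C$, until one is accepted. Fail if the queue runs out.
> 4. Report $x(t)=x$ and $u(t)=u$ to the learner.

The point $z$ is never reported, and neither $p$ nor $\mu$ is estimated.

**Theorem 1.** *Suppose (3) and Assumption 1 hold, and let $\delta\in(0,1)$. If*

$$N\ge cC\Big(T+h^{-n}\log\frac1{h\delta}\Big),\tag{4}$$

*then Algorithm 1 has error at most $ch^2\sqrt T+\delta$. In particular, for $\varepsilon\in(0,1)$ and a suitable $h\asymp(\varepsilon^2/T)^{1/4}$, the error is at most $\varepsilon$ once*

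$$N\ge cC\Big(T+\Big(\frac T{\varepsilon^2}\Big)^{n/4}\log\frac{2T}\varepsilon\Big).\tag{5}$$

Theorem 1 needs no stability of the closed loop, and $C$ enters once rather than once per time step. To prove it, we show that with infinite queues the algorithm exactly simulates the system in which $q_t$ is replaced by $\mathcal Kq_t$. We then show that the finite queues are long enough.

*Proof.* **Infinite queues.** Given their lengths, the queues are independent, and the entries of queue $v$ are independent with law $\mu_v(dx)\,b(du\mid x)\,p(dx'\mid x,u)$. Extend each queue to an infinite sequence of such entries. Call the resulting output the *ideal run*.

Every attempt in step 3 uses an unexamined entry. Whatever happened before, it succeeds with probability $1/C$, and the accepted entry has law

$$\mu_v(dx)\,\pi_t(du\mid x)\,p(dx'\mid x,u).$$

Let $\mathcal F_t$ contain everything examined through time $t$, except the end point of the transition accepted at time $t$. Given $\mathcal F_{t-1}$, the point $z$ has density $q_t$. So queue $v$ is chosen with probability $\int B_vq_t$, and $(x(t),u(t))$ has law $\mathcal Kq_t(dx)\,\pi_t(du\mid x)$. In a real run with the same past, this law is $q_t(dx)\,\pi_t(du\mid x)$. Lemma 3 and (1) show that the ideal run has error at most $ch^2\sqrt T$.

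**Finite queues.** We have $\int B_vq_t\le ch^n$. By (2) and a union bound, except with probability $\delta/3$, every queue is chosen at most

$$R=c\big(Th^n+\log(1/(h\delta))\big)$$

times. Take this constant large enough that $h^{-n}e^{-R}\le\delta/3$.

The outcomes of the attempts on a fixed queue are independent coins of bias $1/C$. Continue this sequence of coins after the run ends. By Chernoff's bound, more than $R$ of the first $\lceil8CR\rceil$ coins succeed, except with probability $e^{-R}$. In that case the run removes at most $9CR$ entries from the queue.

The true length of the queue is binomial, with mean at least $Nh^n/L\ge18CR$ by (4). It is at least $9CR$, except with probability $e^{-R}$. A union bound shows that the output equals the ideal run with probability at least $1-\delta$. ∎

### 3.3 Policy evaluation

Costs in control are often not sums over time. Examples are a peak deviation and the indicator of a constraint violation. The generator evaluates all such costs.

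**Corollary 1.** *Under (3) and Assumption 1, fix a history-dependent policy and a cost with values in $[0,1]$ on episodes of $K$ steps. The expected cost can be estimated within $\varepsilon$, with probability at least $1-\delta$, from*

$$cC\Big(\frac K{\varepsilon^2}\log\frac2\delta+\Big(\frac K{\varepsilon^2}\Big)^{n/4}\log\frac{2K}{\varepsilon\delta}\Big)$$

*independent transitions.*

*Proof.* Choose $h\asymp(\varepsilon^2/K)^{1/4}$ so that $ch^2\sqrt K\le\varepsilon/2$, and generate $\lceil2\varepsilon^{-2}\log(4/\delta)\rceil$ episodes. In the ideal run they are independent, and each has a law within $\varepsilon/2$ of the real one. Apply Hoeffding's inequality, and use (4) with $\delta/2$ for the queues. ∎

## 4 Trajectory Generation for Output-Feedback Control

Under output feedback, the role of the state is played by a window of past inputs and outputs. Most of this window has already been reported, so it cannot be moved onto a data point. We therefore keep it fixed and interpolate in it.

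### 4.1 Extended states

Let $\mathcal X(t)\in\mathbb T^n$ be an extended state, with

$$y(t+1)\sim p(\cdot\mid\mathcal X(t),u(t)),\qquad\mathcal X(t+1)=S(\mathcal X(t),u(t),y(t+1)).$$

The map $S$ is known. For a window, it is the shift. The output lies in an arbitrary space, on which $p$ is a density with respect to a fixed measure $dy$. The data are $(\mathcal X_j,u_j,y_j)$ with $\mathcal X_j\sim\mu\ge1/L$, and the run now includes the outputs.

**Assumption 2.**

(a) For every $(y,u)$, the map $\mathcal X\mapsto\sqrt{p(y\mid\mathcal X,u)}$ is $\Lambda(y,u)$-smooth, where $\int\Lambda(y,u)^2dy\le L^2$.

(b) $\pi_t(\cdot\mid\mathcal X)\le C\,b(\cdot\mid\mathcal X')$ whenever $|\mathcal X-\mathcal X'|\le1/L$.

(c) There is a positive integer $\ell\le L$ such that, in a real run, $\mathcal X(t)$ has conditional density at most $L$ given the run through time $t-\ell$. For $t<\ell$ there is no conditioning.

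No smoothness is required of $\mu$, or of $p$ as a function of $y$.

### 4.2 Trajectory generation

Partition the torus into cubes of side $h$, where $2\sqrt nh\le1/L$. Each cube has a queue of the transitions that start in it. Suppose $\mathcal X(t)$ lies in the cube $Q$. An *attempt* removes one transition $(\mathcal X_\sigma,u_\sigma,y_\sigma)$ from each cube $Q+h\sigma$, $\sigma\in\{\pm1\}^n$. It then computes, in local coordinates, the minimum-norm solution of

$$\sum_\sigma g_\sigma\mathcal X_\sigma=\mathcal X(t),\qquad\sum_\sigma g_\sigma=1,\qquad g\ge0.\tag{6}$$

The first equation matches the extended state, as in Cui et al. (2022). Here the coefficients serve as probabilities rather than superposition weights. The attempt selects $\sigma$ with probability $g_\sigma$ and accepts it with probability

$$\frac1C\,\frac{d\pi_t(\cdot\mid\mathcal X(t))}{db(\cdot\mid\mathcal X_\sigma)}(u_\sigma).$$

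Attempts are repeated until one succeeds. The generator then reports $u(t)=u_\sigma$ and $y(t+1)=y_\sigma$. At the start of an episode it draws $\mathcal X(t)$ from $\nu$.

**Theorem 2.** *Under Assumption 2, this generator satisfies both conclusions of Theorem 1.*

The detailed proof is in Appendix A.2. By (6), the selected point has mean exactly $\mathcal X(t)$, and acceptance does not change its law. Lemma 2 can therefore be applied separately for each $(y,u)$.

## 5 Optimality of the Sample Size

### 5.1 Lower bound for all generators

One might expect that more derivatives would allow higher-order interpolation and a smaller exponent than $n/4$. The next theorem shows that they do not.

**Theorem 3.** *For every $n$ there are $L_n,c_n>0$ with the following property. Let $L\ge L_n$, $C\ge2$ and $0<\varepsilon\le1/(2000n^2)$. Consider any one of these classes:*

*(I) $\mathcal U=\{0,1\}\times[0,1)$, Assumptions 1 and 2 both hold, and $p(x'\mid x,u)\in[\frac12,\frac32]$ is a trigonometric polynomial of degree at most one in each coordinate of $(x,x')$;*

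*(II) there are two actions and Assumption 1 holds;*

*(III) there are two actions and Assumption 2 holds.*

*There are state-independent policies $b$ and $\pi\le Cb$ for which every generator with error at most $\varepsilon$ throughout the class needs*

$$N\ge c_nC\Big(T+\min\Big\{\Big(\frac T{\varepsilon^2}\Big)^{n/4},\ e^{T/7}\Big\}\Big).\tag{7}$$

*This holds both for independent transitions and for a single mixing trajectory.*

*Moreover, suppose a generator only supplies states, while the actions are drawn from $\pi$ with fresh randomness. Then its worst-case error on class (I) is at least $1-2e^{-T/(512n^2)}$, for every $N$.*

For fixed small $\varepsilon$, Theorems 1–3 show that the optimal sample size is $\Theta(CT)$ when $n\le3$. When $n\ge4$, it is $CT^{n/4}$ up to a factor $\log T$. The last statement of Theorem 3 covers every method that fits a model and then simulates it.

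The proof is in Appendix A.3, and we sketch it here. Each recorded transition is governed by its own hidden parameter. A test that knows these parameters checks how well each generated transition agrees with its parameter. A copied transition agrees exactly as well as a real one. Moving its end points by a distance $r$ loses order $r^2$, and no choice gains anything.

A counting argument shows that every route through the data makes jumps of total squared length at least of order $T(C/N)^{2/n}$. The test detects this unless it is $O(\varepsilon\sqrt T)$, which gives (7).

### 5.2 The exact constant in dimension at most three

Let the learner follow a fixed policy $\pi$ without restarts, and write $w=d\pi/db$. If $p\ge1/L$, the closed loop has a unique invariant density $d_\pi$. The single-policy concentrability coefficient (compare Rashidinejad et al., 2021) is

$$C^*=\operatorname*{ess\,sup}_{x\sim\mu,\ u\sim b(\cdot\mid x)}\frac{d_\pi(x)\,w(x,u)}{\mu(x)}.$$

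**Theorem 4.** *Let $n\le3$ and $p\ge1/L$. Suppose the transitions are independent and satisfy (3) and Assumption 1. Let $N=\lfloor\lambda T\rfloor$ and $T\to\infty$.*

*(a) If $\lambda>C^*$, a generator that knows neither $p$ nor $\mu$ has error tending to zero.*

*(b) If $\lambda<C^*$, there are systems $p_T$, converging uniformly to $p$ and eventually satisfying Assumption 1 with constant $2L$, such that no sequence of generators has error tending to zero on both $p$ and $p_T$.*

Thus one online step is worth exactly $C^*$ historical transitions. The restriction on $n$ is sharp: for $n\ge4$, (7) keeps the worst-case error bounded away from zero whenever $N=O(T)$. The proof is in Appendix A.4.

## 6 Conclusions

Correctly distributed trajectories can be generated for nonlinear stochastic systems even when no model can be learned. Up to logarithmic factors, the required sample size is $C(T+(T/\varepsilon^2)^{n/4})$, and dimension four separates linear from superlinear cost.

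Unlike the noise-free linear theory, these results need coverage and a known historical policy. We have not closed the logarithmic gap, found the exact constant for a single trajectory, or treated unbounded state spaces.

## Appendix

### A.1 Proof of Lemma 1

We use a second-moment computation in the spirit of Robinson and Wormald (1994) and Han and Niles-Weed (2024). With respect to $m^{\otimes N}$, the shuffled chain has density

$$G(z)=\mathbb E_\sigma\prod_{i<N}\big(1+g(z_{\sigma(i)},z_{\sigma(i+1)})\big).$$

By symmetry and expansion of the products,

$$\int G^2\,dm^{\otimes N}=\sum_{S,S'}\mathbb E_\sigma\int\prod_{e\in S}g_e\prod_{e\in\sigma(S')}g_e\;dm^{\otimes N}.$$

Here $S,S'$ range over sets of edges of the path $1,2,\dots,N$, and $g_{(i,j)}=g(z_i,z_j)$.

The function $g$ integrates to zero in either argument. So a term vanishes if some vertex meets exactly one edge. Split $S$ and $S'$ into maximal segments. For a term to survive, $\sigma(S')$ must cover every segment end of $S$, and $S$ must cover every segment end of $\sigma(S')$. In particular, both sets are empty or both are nonempty.

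Let $S$ have $a\ge1$ edges in $r$ segments, and let $S'$ have $a'\ge1$ edges in $r'$ segments. There are at most $2^aN^r/r!$ choices of $S$, and similarly for $S'$. Each set covers at most $2(a+a')$ vertices. The probability that the term survives is therefore at most

$$\min\Big\{1,\frac{2(a+a')}N\Big\}^{2\max(r,r')}\le\Big(\frac{2(a+a')}N\Big)^{r+r'}.$$

A surviving term is at most $\gamma^{a+a'}$ in absolute value. Summing over $r$ and $r'$ gives

$$\int G^2\,dm^{\otimes N}-1\le\sum_{a,a'\ge1}(2e^4\gamma)^{a+a'}.$$

If $2e^4\gamma\le\frac12$, Cauchy–Schwarz gives $\mathrm{TV}\le2e^4\gamma$. Otherwise $\mathrm{TV}\le1<4e^4\gamma$. Finally, $4e^4<220$. ∎

### A.2 Proof of Theorem 2

**Solvability of (6).** If $\mathcal X(t)$ were outside the convex hull, some vector $a$ would satisfy $a^\top(\mathcal X_\sigma-\mathcal X(t))<0$ for all $\sigma$. This fails when $\sigma$ is the sign pattern of $a$.

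**Infinite queues.** Extend the queues as in Theorem 1. Condition on the past, on the starting points drawn in an attempt, and on the selected $\sigma$. The attempt succeeds with probability exactly $1/C$. Given success, $(u_\sigma,y_\sigma)$ has law

$$\pi_t(du\mid\mathcal X(t))\,p(y\mid\mathcal X_\sigma,u)\,dy.$$

As the success probability is constant, conditioning on success does not change the law of $\Delta=\mathcal X_\sigma-\mathcal X(t)$. Thus the action has the correct law, and the output has conditional density $\mathbb E\,p(y\mid\mathcal X(t)+\Delta,u)$.

By (6), $\mathbb E\Delta=0$, and $|\Delta|\le2\sqrt nh$. Lemma 2 yields

$$\Big|\sqrt{\mathbb E\,p(y\mid\mathcal X(t)+\Delta,u)}-\sqrt{p(y\mid\mathcal X(t),u)}\Big|\le24nh^2\Lambda(y,u).$$

Assumption 2(a) and (1) bound the error of the ideal run by $ch^2\sqrt T$.

**Finite queues.** A queue is used at time $t$ only if $\mathcal X(t)$ lies in a fixed set of volume $2^nh^n$. Apply (2) to each residue class of $t$ modulo $\ell$, using Assumption 2(c). In a real run, except with probability $\delta/3$, every such set is visited at most $R=c(Th^n+\log(1/(h\delta)))$ times. The same holds in the ideal run, with an additional exceptional probability $ch^2\sqrt T$.

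Each attempt removes at most one entry from a given queue and succeeds with probability $1/C$. The last two paragraphs of the proof of Theorem 1 now apply unchanged. ∎

### A.3 Proof of Theorem 3

**The systems.** For $r\in\mathbb T^{2n}$ and $\theta=(\theta',\theta'')\in\mathbb T^{2n}$, let

$$\varphi(r)=1+\frac1{4n}\sum_{i=1}^{2n}\cos2\pi r_i,\qquad r_\theta(x,x')=(x'-\theta',\ x'-x-\theta'').$$

The function $\varphi(r_\theta(x,x'))$ lies in $[\frac12,\frac32]$. It integrates to one in $x'$, and also in $\theta$.

Each action contains a *flag* $a\in\{0,1\}$. The policy $b$ sets $a=1$ with probability $1/C$, and $\pi$ always sets $a=1$. Each transition also carries a number $s\in[0,1)$:

- In (I), $u=(a,s)$, and $s$ is uniform and independent of $a$ under both policies.
- In (II), $u=a$, and $s$ is the first coordinate of $x$.
- In (III), $u=a$, and the system draws $s$ uniformly. It outputs $y=(x',s)$, and the next extended state is $x'$.

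For a large integer $M$, call $\kappa=\lfloor Ms\rfloor$ the *tag* of the transition. A system is specified by $2M$ parameters $\theta_{a,\kappa}$, and $x'$ has density $\varphi(r_{\theta_{a,\kappa}}(x,x'))$. We call $r_{\theta_{a,\kappa}}(x,x')$ the *residual* of the transition.

Initial states are uniform and there are no restarts. For independent data, $\mu$ is uniform. For trajectory data, the bounds on $\varphi$ give mixing by Doeblin's condition, and the invariant density is smooth and at least $\frac12$. So all these systems belong to the stated classes when $L_n$ is large.

We draw the parameters independently and uniformly. Below, $o(1)$ refers to $M\to\infty$ with $N$ and $T$ fixed.

**Step 1: The posterior.** Define a *reference law* for the data as follows. All starting and end points are independent and uniform, except that $x_j'=x_{j+1}$ for trajectory data. The flags, and the numbers $s$ in (I) and (III), are independent with the laws above.

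Given the parameters, the data have density $\prod_j\varphi(r_j)$ with respect to this law, where $r_j$ is the $j$th residual. The tags are distinct with reference probability at least $1-N^2/M$. On that event the factors involve different parameters, and each integrates to one. Hence, on that event:

- the law of the data, averaged over the parameters, equals the reference law;
- given the data, the parameters are independent, each $r_j$ has density $\varphi$, and unused parameters are uniform.

Conditioning also on the generator's output changes nothing, because the generator sees only the data. The same computation applies to a real run. With probability $1-o(1)$ its tags are distinct, and its residuals are then independent with density $\varphi$.

**Step 2: The test.** Call a run *admissible* if its $T$ transitions have flag $1$ and distinct tags. Give any other output the score $0$. For an admissible run with residuals $r(t)$, draw independent bits $Z_t$ with means $\varphi(r(t))-\frac12$. The score is $\psi(\sum_tZ_t)$, where

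$$\psi(z)=\min\Big\{1,\Big(\frac12+\frac{z-T\beta}{8\sqrt T}\Big)_+\Big\},\qquad\beta=\int\varphi\,(\varphi-\tfrac12)=\frac12+\frac1{16n}.$$

A real run has expected score $F+o(1)$, where $F=\mathbb E\,\psi(\mathrm{Bin}(T,\beta))$. Chebyshev's inequality gives $F\ge\frac9{32}$.

Suppose independent bits have means $\beta_t\le\beta$, with total *deficit* $\sum_t(\beta-\beta_t)\ge m$. We claim that

$$\mathbb E\,\psi\Big(\sum_tZ_t\Big)\le F-\frac3{32}\min\Big\{1,\frac m{\sqrt T}\Big\}.\tag{8}$$

Since $\psi$ is nondecreasing, we may raise the means until the deficit equals $\min\{m,\sqrt T\}$. Now move all means linearly to $\beta$. Throughout, the sum $Y_t$ of all bits except $Z_t$ has mean in $[T\beta-2\sqrt T,T\beta]$ and variance at most $T/4$. With probability at least $\frac34$, both $Y_t$ and $Y_t+1$ lie where $\psi$ has slope $1/(8\sqrt T)$. So the derivative of the expectation in $\beta_t$, which is $\mathbb E[\psi(Y_t+1)-\psi(Y_t)]$, is at least $3/(32\sqrt T)$. Integrating proves (8).

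**Step 3: The deficit of a generated run.** Condition on data with distinct tags and on an admissible output. Set $j_t=j$ if recorded transition $j$ has flag $1$ and the same tag as generated transition $t$. Set $j_t=*$ if there is no such $j$.

A *route* is any sequence $(j_0,\dots,j_{T-1})$ of stars and distinct indices. It is *feasible* if all its indices have flag $1$, as they do here. Its cost is

$$W=\#\{t:j_t=*\}+\sum_{t:\ j_t,\,j_{t+1}\ne*}|x'_{j_t}-x_{j_{t+1}}|^2.$$

By Step 1, the bits $Z_t$ are conditionally independent. If $j_t=*$, the residual is uniform and the deficit is $1/(16n)$.

If $j_t=j$, put $e_t=x(t)-x_j$ and $e_t'=x(t+1)-x_j'$. Then $r(t)=r_j+\Delta_t$, where $\Delta_t=(e_t',\,e_t'-e_t)$. The deficit is

$$\beta-\int\varphi(r)\big(\varphi(r+\Delta_t)-\tfrac12\big)\,dr=\frac1{32n^2}\sum_{i=1}^{2n}(1-\cos2\pi\Delta_{t,i})\ge\frac{|\Delta_t|^2}{4n^2}.$$

Here we used $1-\cos2\pi s\ge8s^2$ for $|s|\le\frac12$. The triangle inequality gives

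$$|e_t|^2+|e_t'|^2\le3|\Delta_t|^2,\qquad|x'_{j_t}-x_{j_{t+1}}|^2\le2|e_t'|^2+2|e_{t+1}|^2.$$

So all deficits are nonnegative, and they sum to at least $W/(24n^2)$.

Suppose that, with reference probability at least $\frac12$, every feasible route costs at least $W_0$. For each system, the expected scores of real and generated runs differ by at most $\varepsilon$. Average over the parameters and apply (8). Inadmissible outputs also obey the bound in (8), since $F\ge\frac9{32}$. Letting $M\to\infty$ gives

$$\varepsilon\ge\frac3{64}\min\Big\{1,\frac{W_0}{24n^2\sqrt T}\Big\}.\tag{9}$$

**Step 4: Every feasible route is costly.** Let $D=\max\{1,N/C\}$ and $\rho=\rho_nD^{-1/n}$. Choose $\rho_n>0$ so small that, for all $D\ge1$,

$$D\pi^{n/2}\rho^n\le\tfrac18,\qquad2De^{-1/\rho^2}\le\tfrac18.$$

We claim that under the reference law

$$\mathbb E\sum_{\text{feasible routes}}e^{-W/\rho^2}\le2D\,(3/4)^T.\tag{10}$$

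Fix a route, and take the independent data points as the vertices of a graph. In time order, draw an edge from $x'_{j_t}$ to $x_{j_{t+1}}$ for each pair of consecutive indices. Every vertex has in-degree and out-degree at most one.

A new edge starts at the last vertex of a directed path, possibly a path with one vertex. It closes a cycle only if it ends at the first vertex of that path. Hence, given the route so far, at most one choice of the next index closes a cycle. This includes the loop obtained by following the recorded trajectory.

The edges that do not close cycles form a forest. The differences along them are therefore independent and uniform on $\mathbb T^n$, and independent of the flags. Each contributes a factor $\int e^{-|z|^2/\rho^2}dz\le\pi^{n/2}\rho^n$. So the contribution of the route to (10) is at most a product with one factor per entry:

| Entry | Factor |
|---|---|
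| star | $e^{-1/\rho^2}$ |
| index at the start or after a star | $1/C$ |
| index after an index, closing a cycle | $1/C$ |
| any other index | $\pi^{n/2}\rho^n/C$ |

Multiply every factor in the first row by $2D$, and divide every factor in the second row by $2D$. This lowers the product by a factor of at most $2D$.

After an index, the modified factors for the next entry sum to at most $\frac18+\frac1C+\frac18\le\frac34$. At the start or after a star, they sum to at most $\frac18+\frac12$. Summing over the entries from last to first proves (10).

By Markov's inequality, a feasible route with $W\le\rho^2T/8$ exists with probability at most

$$2D(3/4)^Te^{T/8}\le2De^{-T/7}.$$

**Step 5: Conclusion.** Suppose $N\le CT/4$. With probability at least $\frac12$, at most $T/2$ recorded flags equal $1$. Every feasible route then has at least $T/2$ stars. So (9) gives $\varepsilon\ge1/(1024n^2)$, a contradiction. Hence $N>CT/4$, and in particular $N/C\ge D/4$.

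If $D\le e^{T/7}/4$, Step 4 allows $W_0=\rho^2T/8$ in (9). Then $\rho^2\sqrt T\le4096n^2\varepsilon$, which means $D\ge c_n(T/\varepsilon^2)^{n/4}$. Together these bounds prove (7).

For the last statement, the generated tags in (I) are uniform and independent of the data. With probability $1-o(1)$, they are distinct and none occurs in the data. The bits $Z_t$ are then independent with mean $\frac12$, whereas in a real run they have mean $\beta$. Compare their average with the threshold $\frac12+\frac1{32n}$. By Hoeffding's inequality, each error probability of this test is at most $e^{-T/(512n^2)}+o(1)$. ∎

### A.4 Proof of Theorem 4

**(a)** Run Algorithm 1 with $h=1/\lceil T^{2/7}\rceil$. In queue $v$, replace $C$ by the known constant

$$C_v=\operatorname{ess\,sup}\{w(x,u):B_v(x)>0\}.$$

This does not change the law of the ideal run. Its error tends to zero because $h^2\sqrt T\to0$. Since $n\le3$, we also have $Th^n\ge T^{1/7}/8$.

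Fix $\eta>0$. The real closed loop satisfies Doeblin's condition, so $T^{-1}\sum_tq_t(x)\to d_\pi(x)$ in probability for each $x$. The convergence is uniform in $x$, because these functions share a Lipschitz constant. As $d_\pi\ge1/L$, with probability tending to one we have $\sum_tq_t\le(1+\eta)Td_\pi$ everywhere. This event depends only on the run, so its probability tends to one for the ideal run as well.

Apply (2) to the choices of queues, and Chernoff's bound to the acceptance coins and the queue lengths. Each bound fails with probability exponentially small in $Th^n$, and there are $h^{-n}$ queues. So, with probability tending to one, every queue $v$

- is chosen at most $(1+\eta)^2T\int B_vd_\pi$ times,
- gives up at most $(1+\eta)^3C_vT\int B_vd_\pi$ entries, and
- holds at least $(1-\eta)N\int B_v\mu$ entries.

The ratio $d_\pi/\mu$ is Lipschitz and bounded below. Hence, uniformly in $v$,

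$$C_v\int B_vd_\pi\le(1+O(h))\,C^*\int B_v\mu.$$

Choose $\eta$ with $(1+\eta)^3C^*<(1-\eta)\lambda$. Then, with probability tending to one, no queue runs out.

**(b)** Let $A=\{(x,u):d_\pi(x)w(x,u)>\lambda\mu(x)\}$. Let $m_b$ and $m_\pi$ be its probabilities under $\mu b$ and $d_\pi\pi$. Since $\lambda<C^*$, we have $m_b>0$ and $m_\pi>\lambda m_b$.

For $(x,u)\in A$, let $\chi(x,u,x')$ be $\cos2\pi x_1'$, standardized to mean zero and variance one under $p(\cdot\mid x,u)$. Let $\chi=0$ outside $A$. The variance before standardization is at least $1/(2L)$, so $\chi$ and its first two derivatives in $x'$ are uniformly bounded. For large $T$, the density

$$p_T=p\,(1+\chi/\sqrt T)$$

therefore satisfies Assumption 1 with constant $2L$. We keep the same $\mu$ for both systems. Their one-step affinity is

$$\alpha(x,u)=\int\sqrt{p\,p_T}\,dx'=1-\frac{\mathbf 1_A(x,u)}{8T}+O(T^{-3/2}).$$

Hence the affinity between the two laws of the data tends to $e^{-\lambda m_b/8}$.

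The affinity between the two real runs is the expectation of $\prod_{t<T}\alpha(x(t),u(t))$ under the transition density $\sqrt{p\,p_T}/\alpha$. This density is $p\,(1+O(T^{-1/2}))$ and is at least $1/(2L)$ for large $T$. So the corresponding chains mix at a rate independent of $T$, and their invariant densities converge to $d_\pi$. The fraction of time spent in $A$ thus tends to $m_\pi$ in probability. By bounded convergence, the affinity between the real runs tends to $e^{-m_\pi/8}$.

If both errors tended to zero, the affinity between the two output laws would also tend to $e^{-m_\pi/8}$. But a randomized map cannot decrease affinity, and $e^{-m_\pi/8}<e^{-\lambda m_b/8}$. This is a contradiction. ∎
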